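\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\bR}{\mathbf R}
\newcommand{\bD}{\mathbf D}
\newcommand{\bs}{\boldsymbol\sigma}

\title{Multilinear Little models and a Banach theorem\\ for their ground state energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Little model replaces the quadratic form of the Sherrington--Kirkpatrick model by a bilinear form in two layers of spins. We consider $k$ layers, with $k$ fixed, and ask whether different layers can reach a higher energy than equal ones when the couplings are symmetric. On the Euclidean sphere they cannot, by a theorem of Banach that fails for other sets. We prove that for Gaussian couplings it holds asymptotically on every finite set $T$ of unit vectors with a transitive group of orthogonal symmetries: the two expected maxima differ by $o(\sqrt{\log|T|})$. In particular, a homogeneous multilinear polynomial with random signs as coefficients has asymptotically the same norm on the cube as its polar form. An example with $k=2$ shows that transitivity cannot be dropped. The main step, however, needs no symmetry. On arbitrary subsets of the unit ball of $\R^n$, symmetrizing a Gaussian tensor of order $k$ divides its expected maximum by at least $\sqrt k$, up to an error $o(\sqrt n)$. This factor is sharp.
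\end{abstract}

\noindent\textbf{Index Terms:} Little models; ground state energy; random tensors; polarization; decoupling.

\section{Introduction}

Fix $k\ge2$, and let $G$ be an $n\times\dots\times n$ tensor of order $k$ with i.i.d.\ standard normal entries. The asymmetric and the symmetric Little models with $k$ layers have the Hamiltonians
\[
G(x^1,\dots,x^k)=\sum_{i_1,\dots,i_k}G_{i_1\dots i_k}x^1_{i_1}\cdots x^k_{i_k},
\qquad
G^s(x^1,\dots,x^k)=\frac1{k!}\sum_{\rho\in S_k}G(x^{\rho(1)},\dots,x^{\rho(k)}).
\]
The layer $x^i$ ranges over a nonempty subset $T_i$ of the Euclidean unit ball $B_n$. The classical model \cite{Little,BPR} has $k=2$, with both layers in the cube $\cC_n=\{\pm n^{-1/2}\}^n$. At zero temperature the free energy becomes the expected maximum of the Hamiltonian, and there are three such ground state energies to compare:
\[
\xi_a=E\sup_{T_1\times\dots\times T_k}G,\qquad
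\xi_s=E\sup_{T_1\times\dots\times T_k}G^s,\qquad
\xi_d(T)=E\sup_{x\in T}G(x,\dots,x).
\]
We write $\xi_a(T)$ and $\xi_s(T)$ when all the $T_i$ equal $T$. The last quantity belongs to the pure $k$-spin model. For $k=2$ we have $\xi_d(\cC_n)\sim\xi_{SK}\sqrt{2n}$, where $\xi_{SK}\approx0.763$ is the ground state energy of the Sherrington--Kirkpatrick (SK) model.

Stojnic \cite{Sto} proved that $\xi_a\ge\sqrt2\,\xi_d$ for $k=2$ on the cube. He observed that the choice of the spin set plays no role in the argument, and he expected the symmetric model to behave like the asymmetric one. These two remarks lead to our question. Since $G^s$ and $G$ agree on the diagonal, $\xi_s(T)\ge\xi_d(T)$. \emph{For which $k$ and $T$ is this asymptotically an equality?}

On the sphere, every symmetric multilinear form attains its norm on the diagonal. This is Banach's theorem \cite{Ban}. For other unit balls the ratio between the two norms can be as large as $k^k/k!$ \cite{Din}. On the square $[-1,1]^2$, for instance, the polynomial $x_1^2-x_2^2$ has norm $1$ and its polar form has norm $2$. We show that this gap disappears for Gaussian forms on every finite \emph{homogeneous} set, that is, a finite set on which a group of orthogonal matrices acts transitively. For such $T\subset B_n$ and fixed $k$,
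\begin{equation}\label{eq:banach}
\xi_s(T)=\xi_d(T)+o\big(\sqrt{\log|T|}\big),\qquad
\xi_a(T)=\sqrt k\,\xi_d(T)+o\big(\sqrt{\log|T|}\big)
\end{equation}
(Theorem~\ref{thm:banach}). For $k=2$, both identities fail on some sets that are not homogeneous. What holds for \emph{arbitrary} $T_1,\dots,T_k\subset B_n$ is
\begin{equation}\label{eq:sym}
\xi_s\le\frac{\xi_a}{\sqrt k}+o\big(\sqrt{\cN}\big),\qquad \cN=\min\{n,\ \log\max_i|T_i|\}
\end{equation}
(Theorem~\ref{thm:sym}). The triangle inequality only gives $\xi_s\le\xi_a$, and \eqref{eq:banach} shows that the factor $\sqrt k$ is optimal. For $k=2$, \eqref{eq:sym} says that no expected operator norm of a GOE matrix exceeds that of a matrix with i.i.d.\ normal entries by more than $o(\sqrt n)$, if the two unit balls that define the norm lie in $B_n$. The errors are uniform in the sets, but we obtain no rate.

We now describe the earlier work. Brunetti, Parisi and Ritort \cite{BPR} predicted by the replica method that the asymmetric two-layer model reduces to the SK model, and they expected the same of the symmetric one. For $k=2$ the bounds of \cite{Sto} place $\xi_a(\cC_n)/(2\sqrt n)$ asymptotically between $\xi_{SK}$ and $0.7688$. Issa \cite{Issa} and Bates and Sohn \cite{BS} extended the lower bound to permutation-invariant and to balanced models. The second identity in \eqref{eq:banach} is known on the sphere \cite{DM,BS}. On the cube it follows from work of Chen, Issa and Mourrat \cite{CIM}, and for largest average subtensors it was derived under a symmetry ansatz in \cite{EKPZ}.

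Most recently, Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} found a variational formula for non-convex vector spin glasses with product reference measures. It covers the symmetric model on the cube, but as an optimization over all laws on $\{\pm1\}^k$ and over matrix-valued paths, and it does not identify equal layers as optimal. For general sets, polarization and decoupling inequalities \cite{Din,dlPG} compare our three quantities only up to constant factors. We have not found the first identity in \eqref{eq:banach}, or the inequality \eqref{eq:sym}, in the literature.

Our proof uses two deep results: the concavity of the free energy in the covariance for transitive systems \cite{BCHIM}, and Panchenko's synchronization of overlaps \cite{Pan15,Pan18}. The difficulty is that a tuple $(x^1,\dots,x^k)$ can be in a relative position that has no symmetry at all. We restore symmetry by taking $k$ copies of the whole tuple and feeding each slot of $G$ from a different copy. It then has to be shown that these copies can be made to behave alike. We do so with Ramsey's theorem and an exchange of copies between two independent systems.

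Section~\ref{sec:asym} proves a general comparison between an asymmetric form and its diagonal. Section~\ref{sec:sym} applies it to the symmetric form, first on arbitrary sets, then on homogeneous sets, and finally with partially symmetric couplings. Section~\ref{sec:conc} lists what remains open.

\section{Asymmetric Little form}\label{sec:asym}

We need to let each layer carry several vectors. Fix $m\ge1$. A \emph{configuration} is a tuple $\sigma=(x^1,\dots,x^m)\in B_n^m$, and the overlap of two configurations is the matrix
\[
R(\sigma,\tilde\sigma)=\big(\langle x^i,\tilde x^j\rangle\big)_{i,j\le m}\in\mathcal M=[-1,1]^{m\times m}.
\]
A finite set $\Omega\subset B_n^m$ is \emph{homogeneous} if a group of orthogonal matrices, applied to all $m$ vectors at once, acts transitively on it. For two $L$-tuples of configurations $\bs,\tilde\bs$ put $R_a=R(\sigma_a,\tilde\sigma_a)$ and $\bR=(R_1,\dots,R_L)$.

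Let $\cK_L$ be the set of continuous $K:\mathcal M^L\to\R$ such that $K(\bR)$ is a covariance function on $(B_n^m)^L$ for every $n$. We call its elements \emph{kernels}, and write $X_K$ for a centered Gaussian process with covariance $K(\bR)$. The set $\cK_L$ is a convex cone. It is closed under products, and it is closed and separable in the supremum norm $\|\cdot\|$. It contains the functions $u^TR_a^{\circ j}u$, where $u\in\R^m$ and $\circ j$ denotes an entrywise power.

A kernel is \emph{symmetric} if it is invariant under permutations of its $L$ arguments. We put $K_\Delta(R)=K(R,\dots,R)$, which is the covariance of $X_K(\sigma,\dots,\sigma)$. For a symmetric $Q\in\cK_k$ and a finite $\Omega\subset B_n^m$, this section studies
\begin{equation}\label{eq:gap}
\operatorname{gap}(Q,\Omega)=E\max_{\bs\in\Omega^k}X_Q(\bs)-\sqrt k\,E\max_{\sigma\in\Omega}X_Q(\sigma,\dots,\sigma).
\end{equation}
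For $m=1$ and $Q=R_1R_2$ the gap is nonnegative by Slepian's lemma, because $R_1R_2\le(R_1^2+R_2^2)/2$. This is the argument of \cite{Sto}. The kernels needed in Section~\ref{sec:sym} satisfy no such pointwise inequality.

\subsection{Prescribing the law of the configuration}

We first recall the concavity theorem.

\begin{theorem}[{\cite[Proposition 5.5]{BCHIM}}]\label{thm:concave}
Let a group act transitively on a finite set $\Sigma$, and let $X$ be a centered Gaussian vector indexed by $\Sigma$ with covariance $\Gamma$. Then $E\log\sum_se^{X(s)}$ is a concave function of $\Gamma$ on the cone of invariant covariance matrices.
\end{theorem}

Now let $\Sigma$ be any finite set, $\pi$ a probability measure on $\Sigma$ with full support, and $\Gamma$ any covariance matrix. Define
\[
f(\Gamma,\pi)=E\log\sum_s\pi(s)e^{X(s)},\qquad
F(\Gamma,\pi)=\min_{h\in\R^\Sigma}\Big\{E\log\sum_s\pi(s)e^{X(s)-h(s)}+\pi(h)\Big\}.
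\]
The expression in braces is unchanged when a constant is added to $h$. Modulo constants it is strictly convex and coercive. We call its minimizer the \emph{potential} of $(\Gamma,\pi)$, and normalize it so that the first term vanishes. Thus $h$ is the potential if and only if
\begin{equation}\label{eq:pot}
E\log Z=0\quad\text{and}\quad E\,\frac{\pi(s)e^{X(s)-h(s)}}Z=\pi(s)\ \text{ for all }s,
\qquad\text{where }Z=\sum_s\pi(s)e^{X(s)-h(s)}.
\end{equation}
We will use four elementary facts.
\begin{itemize}
\item $F(\Gamma,\pi)=\pi(h)$.
\item By \eqref{eq:pot}, potentials add when we take a product of independent systems.
\item By Jensen's inequality, $0\le F\le f\le v/2$ if all variances are at most $v$.
\item By Gaussian interpolation, $f$ and $F$ are $1$-Lipschitz in $\Gamma$ for the largest-entry norm.
\end{itemize}

The next lemma follows from Theorem~\ref{thm:concave} by an equivalence of ensembles, an idea also used in \cite[Section 7]{BCHIM}. A zero-temperature statement of the same kind appears in \cite{Noise}.

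\begin{lemma}\label{lem:concave}
For every $\pi$, the function $F(\cdot,\pi)$ is concave on the cone of all covariance matrices.
\end{lemma}

\begin{proof}
Let $O_M\subset\Sigma^M$ be the set of sequences with empirical measure $\pi_M$, where $\pi_M\to\pi$. Take independent copies $X_1,\dots,X_M$ of $X$ and put
\[
f_M(\Gamma)=\frac1ME\log\sum_{s\in O_M}\prod_{j\le M}\pi(s_j)e^{X_j(s_j)}.
\]
Permutations of the coordinates act transitively on $O_M$, and $\prod_j\pi(s_j)$ is constant there. The covariance $\sum_j\Gamma(s_j,s_j')$ is invariant and is linear in $\Gamma$. So $f_M$ is concave by Theorem~\ref{thm:concave}, and it suffices to show that $f_M\to F$.

Let $h$ be the potential, let $\gamma_j$ be the probability measure proportional to $\pi e^{X_j-h}$, and let $\gamma=\bigotimes_j\gamma_j$. By \eqref{eq:pot},
\[
f_M(\Gamma)=\pi_M(h)+M^{-1}E\log\gamma(O_M),
\]
and $E\gamma=\pi^{\otimes M}$. Fix a small $\delta>0$. By the law of large numbers, with probability tending to one, $\gamma$ gives mass at least $1/2$ to the sequences within Hamming distance $\delta M$ of $O_M$. Changing $\delta M$ coordinates of $s$ changes $\log\gamma(s)$ by at most
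\[
\sqrt{\delta M}\,\Big(\sum_j\max_{t\in\Sigma}\log^2\gamma_j(t)\Big)^{1/2},
\]
which is $O(\sqrt\delta M)$ with probability tending to one. A Hamming ball of radius $\delta M$ has $e^{O(M\delta\log(1/\delta))}$ points. Hence $M^{-1}\log\gamma(O_M)\to0$ in probability. This variable lies between $M^{-1}\sum_j\min_t\log\gamma_j(t)$ and $0$. It is therefore bounded in $L^2$, and its mean tends to zero.
\end{proof}

The potential also determines the free energy of every subset that is not too small.

\begin{lemma}\label{lem:local}
Suppose that all variances are at most $v$, and let $h$ be the potential of $(\Gamma,\pi)$. Let $A\subset\Sigma$ have mass $\lambda=\pi(A)>0$, and put $\pi_A=\pi(\cdot\,|A)$. Then
\begin{equation}\label{eq:local}
\pi_A(h)-\frac{1+\sqrt v}\lambda\le F(\Gamma,\pi_A)\le f(\Gamma,\pi_A)\le\max_Ah+\log\frac1\lambda .
\end{equation}
Moreover, $\pi\big(h\notin[-t,t+v/2]\big)\le e^{-t}+(1+\sqrt v)/t$ for all $t>0$.
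\end{lemma}

\begin{proof}
By \eqref{eq:pot}, $E\log\sum_{s\in A}\pi_A(s)e^{X(s)-h(s)}\le\log(1/\lambda)$. This gives the last inequality in \eqref{eq:local}, and also
\begin{equation}\label{eq:up}
F(\Gamma,\pi_A)\le\pi_A(h)+\log(1/\lambda).
\end{equation}
For the first inequality we may assume $\lambda<1$. Let $h',h''$ be the potentials for $\pi_A,\pi_{A^c}$, with partition functions $Z',Z''$. Both $\log Z'$ and $\log Z''$ are centered. By the Gaussian Poincar\'e inequality both have variance at most $v$. Therefore
\[
E\log\big(\lambda Z'+(1-\lambda)Z''\big)\le E\max(\log Z',\log Z'')\le\sqrt v .
\]
Use $h'1_A+h''1_{A^c}$ as a test function in $F(\Gamma,\pi)$, and then apply \eqref{eq:up} to $A^c$. Since $(1-\lambda)\log\frac1{1-\lambda}\le1$, this gives
\[
\pi(h)\le\sqrt v+\lambda F(\Gamma,\pi_A)+(1-\lambda)F(\Gamma,\pi_{A^c})
\le\sqrt v+\lambda F(\Gamma,\pi_A)+(1-\lambda)\pi_{A^c}(h)+1,
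\]
which is the first inequality. For the tail bound, apply \eqref{eq:local} to $\{h<-t\}$ and to $\{h>t+v/2\}$, and use $0\le F\le v/2$.
\end{proof}

\subsection{Selecting a subsystem with a concave free energy}

In this subsection and the next, $N$ tends to infinity along a sequence. For each $N$ we are given a dimension $n$, a set $\Omega\subset B_n^m$ with $|\Omega|\le e^N$, and a probability measure $\nu$ on $\Omega$ with full support. We assume that $R(\sigma,\sigma)$ converges to a matrix $D$, uniformly on $\Omega$.

We work with $2k$ copies of the system and put $\pi=\nu^{\otimes2k}$. A kernel is identified with the covariance matrix that it defines. For $U\in\cK_k$ and $I=\{i_1<\dots<i_k\}\subset\{1,\dots,2k\}$, let
\[
U_I=U(R_{i_1},\dots,R_{i_k})\in\cK_{2k},\qquad \bs_I=(\sigma_{i_1},\dots,\sigma_{i_k}).
\]
Fix dense sequences $(U^j)$ in $\cK_k$ and $(K^j)$ in $\cK_{2k}$.

\begin{lemma}\label{lem:select}
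Along a subsequence there are sets $A\subset\Omega^{2k}$ with $\pi(A)\ge N^{-1/4}$, and there are continuous functions $\Phi:\cK_{2k}\to\R$ and $\phi:\cK_k\to\R$, with the following properties.
\begin{enumerate}
\item[(i)] $N^{-1}f(NK,\pi_A)\to\Phi(K)$ for every $K\in\cK_{2k}$, and $\Phi$ is concave.
\item[(ii)] $\Phi(U_I+V_{I^c})=\phi(U)+\phi(V)$ for all $U,V\in\cK_k$ and all $I$ of size $k$.
\end{enumerate}
If $\Omega$ is homogeneous and $\nu$ is uniform, one can take $A=\Omega^{2k}$.
\end{lemma}

\begin{proof}
Let $g_j$ be the potential of $(NU^j,\nu^{\otimes k})$, and let $h_j$ be that of $(NK^j,\pi)$. By Lemma~\ref{lem:local} with $t=N$, each of $g_j/N$ and $h_j/N$ lies in a bounded interval depending only on $j$, outside a set of measure $o(1)$.

Fix an integer $J$, and color each point of $\Omega^k$ by the vector $(\lfloor Jg_j/N\rfloor)_{j\le J}$. A finite list of colors, independent of $N$, covers all but $o(1)$ of the mass. By Ramsey's theorem there is $M=M(J)$ such that every coloring of the $k$-subsets of $\{1,\dots,M\}$ from this list has a monochromatic subset of size $2k$.

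Draw $\sigma_1,\dots,\sigma_M$ independently from $\nu$, and give each $k$-subset the color of the corresponding tuple, taken in increasing order of the indices. With probability $1-o(1)$ only listed colors occur. By a union bound over the subsets of size $2k$,
\[
\pi\big(\text{all the }\bs_I\text{ have one and the same listed color}\big)\ge(1-o(1))\binom M{2k}^{-1}.
\]
Now apply the pigeonhole principle to this color and to $(\lfloor Jh_j/N\rfloor)_{j\le J}$. For large $N$ we obtain a set $A$ with $\pi(A)\ge c_J>0$. On $A$, each $h_j/N$ with $j\le J$ is within $1/J$ of a constant. So is each $g_j(\bs_I)/N$, with a constant that does not depend on $I$.

Let $J$ tend to infinity so slowly that $c_J\ge N^{-1/4}$, and pass to a subsequence along which all these constants converge. Then, uniformly on $A$,
\[
h_j/N\to b_j',\qquad g_j(\bs_I)/N\to b_j\quad\text{for every }I.
\]
In the homogeneous case with $\nu$ uniform, the potentials are constant by uniqueness, so the same is true with $A=\Omega^{2k}$.

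With $v=O(N)$ and $\lambda\ge N^{-1/4}$, the errors in \eqref{eq:local} are $O(N^{3/4})$. Hence $N^{-1}f(NK^j,\pi_A)$ and $N^{-1}F(NK^j,\pi_A)$ both tend to $b'_j$. By the Lipschitz property, the two sequences have a common limit $\Phi(K)$ for every $K$. This limit is Lipschitz, and it is concave by Lemma~\ref{lem:concave}.

The potential for the kernel $N(U^i_I+U^j_{I^c})$ is $g_i(\bs_I)+g_j(\bs_{I^c})$. So \eqref{eq:local} gives $\Phi(U^i_I+U^j_{I^c})=b_i+b_j$ for every $I$. Define $\phi(U)=\frac12\Phi(U_I+U_{I^c})$ with $I=\{1,\dots,k\}$. Then $\phi(U^j)=b_j$, and (ii) follows by density.
\end{proof}

\subsection{Synchronizing the layers}

Let $\mathcal U=\{e_i+e_j:i\le j\le m\}$ and $q_a^u=u^TR_au$. A probability measure $\mu$ on $\mathcal M^{2k}$ is \emph{synchronized} if it is concentrated on tuples of symmetric matrices and
\[
\big(q^u_a(\bR)-q^u_a(\bR')\big)\big(q^u_b(\bR)-q^u_b(\bR')\big)\ge0\qquad\mu\otimes\mu\text{-a.s.}
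\]
for all $a,b$ and all $u\in\mathcal U$. This property is preserved by weak limits. Comonotone variables with the same law are equal almost surely, and the numbers $q^u_a$ determine a symmetric matrix $R_a$. So for a synchronized $\mu$,
\begin{equation}\label{eq:equal}
\text{if $q^u_a$ and $q^u_b$ have the same law for every $u\in\mathcal U$, then $R_a=R_b$ a.s.}
\end{equation}

We recall Panchenko's results in the form that we need.

\begin{theorem}[{\cite[Theorem 4]{Pan15}, \cite[Section 5]{Pan18}}]\label{thm:sync}
Let $(\bR^{\ell\ell'})_{\ell,\ell'\ge1}$ be a limit in law of overlap arrays of i.i.d.\ samples from random probability measures on $(B_n^m)^{2k}$, and assume that its diagonal is constant and nonrandom. Suppose that the Ghirlanda--Guerra identities
\begin{equation}\label{eq:GG}
p\,E\big[w\,K(\bR^{1,p+1})\big]=E[w]\,E\big[K(\bR^{12})\big]+\sum_{\ell=2}^pE\big[w\,K(\bR^{1\ell})\big]
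\end{equation}
hold for every $p\ge2$, every continuous function $w$ of $(\bR^{\ell\ell'})_{\ell,\ell'\le p}$, and every product $K$ of functions of the form $u^TR_a^{\circ j}u$. Then the law of $\bR^{12}$ is synchronized.
\end{theorem}

Here the symmetry of each matrix $R_a^{12}$ comes from \cite{Pan18}. The comonotonicity comes from \cite{Pan15}, applied for each $u$ to the $2k$ scalar arrays $q_a^u$.

Put $\bD=(D,\dots,D)$ and $\Lambda_\mu(K)=\frac12\big(K(\bD)-\int K\,d\mu\big)$. We say that $\mu$ is \emph{tangent} at $K\in\cK_{2k}$ if
\[
\Phi(K')\le\Phi(K)+\Lambda_\mu(K'-K)\qquad\text{for all }K'\in\cK_{2k}.
\]
We say that a kernel $K'$ is \emph{present} in $K$ if $K-\delta K'$ is a kernel for some $\delta>0$. The next proof derives \eqref{eq:GG} from differentiability, as in \cite{Pan10}.

\begin{lemma}\label{lem:tangent}
(a) If $K'$ is present in $K$, then $s\mapsto\Phi(K+sK')$ is differentiable at $0$. Its derivative there equals $\Lambda_\mu(K')$ for every $\mu$ that is tangent at $K$.

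(b) Every $K\in\cK_{2k}$ has a synchronized tangent measure.
\end{lemma}

\begin{proof}
(a) Write $K=K_0+t_0^2K'$ with $K_0\in\cK_{2k}$ and $t_0>0$. With $X_{K_0}$ and $X_{K'}$ independent, put
\[
\psi_N(t)=\frac1N\log\sum_{\bs\in A}\pi_A(\bs)\exp\big(\sqrt N(X_{K_0}(\bs)+tX_{K'}(\bs))\big).
\]
By Lemma~\ref{lem:select} and Gaussian concentration, $\psi_N(t)\to\psi(t)=\Phi(K_0+t^2K')$ in probability. So $\psi$ is convex in $t$, while it is concave as a function of $t^2$. These two properties order the one-sided derivatives at $t_0$ in opposite ways, so the derivatives are equal. The tangent inequality for both signs of $s$ then identifies the derivative.

(b) Suppose first that every $K^j$ is present in $K$. Let $\langle\cdot\rangle$ be the Gibbs average for the measure proportional to $\pi_Ae^{\sqrt NX_K}$. Take a subsequence along which the overlap array of the replicas converges in law under $E\langle\cdot\rangle$. The limit has diagonal $\bD$. Let $\mu$ be the limit law of $\bR^{12}$.

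Let $K'$ be present in $K$. Keep the notation of (a), and put $Y=X_{K'}/\sqrt N$. Then
\[
\langle e^{sNY}\rangle=\exp\big(N(\psi_N(t_0+s)-\psi_N(t_0))\big).
\]
Since $\psi$ is differentiable at $t_0$, Chernoff's bound shows that $Y\to\psi'(t_0)$ in probability under $E\langle\cdot\rangle$. Also, $\max_A|Y|$ is bounded in $L^2$, because $|A|\le e^{2kN}$. Hence $E\langle|Y-\psi'(t_0)|\rangle\to0$. Gaussian integration by parts gives
\[
E\langle w\,Y(\bs^1)\rangle=t_0\,E\Big\langle w\Big(\sum_{\ell=1}^pK'(\bR^{1\ell})-pK'(\bR^{1,p+1})\Big)\Big\rangle .
\]
With $w=1$ we obtain $\psi'(t_0)=2t_0\Lambda_\mu(K')$, that is,
\begin{equation}\label{eq:der}
\frac d{ds}\Phi(K+sK')\Big|_{s=0}=\Lambda_\mu(K').
\end{equation}
With a general $w$ we then obtain \eqref{eq:GG} for $K'$. By density, \eqref{eq:GG} holds for all kernels, so $\mu$ is synchronized by Theorem~\ref{thm:sync}.

Both $K^j$ and $K$ itself are present in $K$. So the concave function $(s,t)\mapsto\Phi(K+sK^j+tK)$ is defined near the origin, and \eqref{eq:der} gives its two partial derivatives there. A concave function with partial derivatives at an interior point is differentiable at that point, and lies below its tangent plane. At $(s,t)=(1,-1)$ this reads $\Phi(K^j)\le\Phi(K)+\Lambda_\mu(K^j-K)$. By density, $\mu$ is tangent at $K$.

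For a general $K$, apply this to $K+\eta\sum_j2^{-j}K^j/(1+\|K^j\|)$ and take a weak limit of the resulting measures as $\eta\to0$.
\end{proof}

The set $A$ need not be invariant under permutations of the copies, so $\phi$ has no evident symmetry. The following exchange argument supplies what we need.

\begin{lemma}\label{lem:exchange}
If $U,V\in\cK_k$ are symmetric and $U_\Delta=V_\Delta$, then $\phi(U)=\phi(V)$.
\end{lemma}

\begin{proof}
It suffices to show that $\phi(V)\le\phi(U)$. Add $\eta\sum_{a\le k}\sum_{u\in\mathcal U}\exp(q_a^u)$ to both kernels, and let $\eta\to0$ at the end. We may thus assume that all the powers $(q_a^u)^j$ with $a\le k$ are present in $U$.

Suppose that $\mu$ is tangent at $U_I+U_{I^c}$, and that $b$ is the $a$-th smallest element of $I$ or of $I^c$. By Lemmas~\ref{lem:select}(ii) and~\ref{lem:tangent}(a),
\[
\Lambda_\mu\big((q_b^u)^j\big)=\frac d{ds}\phi\big(U+s(q_a^u)^j\big)\Big|_{s=0}\qquad\text{for all }j\ge1.
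\]
Bounded variables are determined in law by their moments. So the law of $q_b^u$ under $\mu$ depends only on $u$ and on the rank $a$. Call it $\theta_{a,u}$.

Now let $I=\{1,\dots,k\}$, and let $\mu$ be a synchronized tangent measure at $K=U_I+U_{I^c}$. The indices $1$ and $k+1$ both have rank one. By \eqref{eq:equal}, $R_1=R_{k+1}$ almost surely. Exchange these two copies: put $I'=\{2,\dots,k+1\}$ and
\[
K'=U_{I'}+U_{(I')^c}=U(R_2,\dots,R_k,R_{k+1})+U(R_1,R_{k+2},\dots,R_{2k}).
\]
Since $U$ is symmetric, $K'=K$ wherever $R_1=R_{k+1}$. Hence $\Lambda_\mu(K')=\Lambda_\mu(K)$. Also $\Phi(K')=2\phi(U)=\Phi(K)$. These two equalities show that $\mu$ is tangent at $K'$ as well.

An index $b\in\{2,\dots,k\}$ has rank $b$ in $I$ and rank $b-1$ in $I'$. Therefore $\theta_{b,u}=\theta_{b-1,u}$, and all the laws $\theta_{1,u},\dots,\theta_{k,u}$ coincide. By \eqref{eq:equal}, $R_1=\dots=R_{2k}$ almost surely under $\mu$. As $U_\Delta=V_\Delta$, it follows that $\Lambda_\mu(V_I+V_{I^c}-K)=0$. The tangent inequality now gives $2\phi(V)\le2\phi(U)$.
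\end{proof}

\subsection{Lower-bounding the ground state energy by the diagonal}

We return to \eqref{eq:gap}. Let $Q\in\cK_k$ be symmetric, and consider a sequence of finite sets $\Omega$ with $N=\log|\Omega|\to\infty$. Fix $\beta>0$.

Divide $\mathcal M$ into $O(N^{m^2})$ cubes of side at most $1/N$, and split $\Omega$ according to the cube that contains $R(\sigma,\sigma)$. By Gaussian concentration, one of the parts has an expected maximum of $X_{Q_\Delta}$ within $O(\sqrt{\log N})$ of that of $\Omega$. Replacing $\Omega$ by this part increases the gap by at most $O(\sqrt{\log N})$. A homogeneous set is not changed. Along a subsequence, $R(\sigma,\sigma)$ now converges uniformly.

Define
\[
Y=\beta\sqrt{N/k}\,X_{Q_\Delta},\qquad Z=\sum_{\sigma\in\Omega}e^{Y(\sigma)},\qquad \nu(\sigma)=E\,\frac{e^{Y(\sigma)}}Z .
\]
If $\Omega$ is homogeneous, then $\nu$ is uniform. Apply Lemma~\ref{lem:select} with this $\nu$. The kernel $P=\frac1k\sum_{a\le k}Q_\Delta(R_a)$ is symmetric and $P_\Delta=Q_\Delta$. So Lemma~\ref{lem:exchange} gives
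\begin{equation}\label{eq:PQ}
\phi(\beta^2P)=\phi(\beta^2Q).
\end{equation}

We now compare each side with a ground state energy. Let $I=\{1,\dots,k\}$. Since $\pi_A$ is a probability measure,
\begin{equation}\label{eq:Qbound}
f\big(N\beta^2(Q_I+Q_{I^c}),\pi_A\big)\le2\beta\sqrt N\,E\max_{\Omega^k}X_Q .
\end{equation}
The process with covariance $N\beta^2(P_I+P_{I^c})$ is a sum of $2k$ independent copies of $Y$, one for each coordinate. By \eqref{eq:pot} and the choice of $\nu$, its potential is $\log\pi+2kE\log Z$. The entropy of $\pi_A$ is at most $2kN$, so $\pi_A(\log\pi)\ge-2kN+\log\pi(A)$. Using \eqref{eq:local} and $\log Z\ge\max Y$, we obtain
\begin{equation}\label{eq:Pbound}
f\big(N\beta^2(P_I+P_{I^c}),\pi_A\big)\ge2\beta\sqrt{kN}\,E\max_\Omega X_{Q_\Delta}-2kN-o(N).
\end{equation}
By \eqref{eq:PQ}, the left sides of \eqref{eq:Qbound} and \eqref{eq:Pbound} differ by $o(N)$. Along the subsequence, therefore,
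\begin{equation}\label{eq:onesided}
\operatorname{gap}(Q,\Omega)\ge-\big(k/\beta+o(1)\big)\sqrt N .
\end{equation}
In the homogeneous case $\pi_A$ is uniform on $\Omega^{2k}$. Then each of the two free energies lies between the corresponding expected maximum and that maximum minus $2kN$. This gives
\begin{equation}\label{eq:twosided}
|\operatorname{gap}(Q,\Omega)|\le\big(k/\beta+o(1)\big)\sqrt N .
\end{equation}
We have arrived at the result of this section.

\begin{theorem}\label{thm:diag}
Let $Q\in\cK_k$ be symmetric and let $\epsilon>0$. There is $C=C(Q,\epsilon)$ such that, for every $n$ and every finite $\Omega\subset B_n^m$,
\[
\sqrt k\,E\max_{\sigma\in\Omega}X_Q(\sigma,\dots,\sigma)\le E\max_{\bs\in\Omega^k}X_Q(\bs)+\epsilon\sqrt{\log|\Omega|}+C .
\]
If $\Omega$ is homogeneous, the two expected maxima, with the factor $\sqrt k$ as shown, differ by at most $\epsilon\sqrt{\log|\Omega|}+C$.
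\end{theorem}

\begin{proof}
Otherwise there is a sequence of counterexamples with $C\to\infty$. Both expected maxima are $O(\sqrt{\log|\Omega|})$, so $|\Omega|\to\infty$. This contradicts \eqref{eq:onesided} or \eqref{eq:twosided} with $\beta=2k/\epsilon$.
\end{proof}

\section{Symmetric Little form}\label{sec:sym}

\subsection{Upper-bounding the ground state energy on arbitrary sets}

Let $T_1,\dots,T_k\subset B_n$ be finite. Take $m=k$ and $\Omega=T_1\times\dots\times T_k$, so that one configuration is an entire argument of $G^s$. For $k$ configurations $\sigma_a=(x_a^1,\dots,x_a^k)$ define
\begin{equation}\label{eq:X}
X(\sigma_1,\dots,\sigma_k)=\frac1{k!}\sum_{\rho\in S_k}G\big(x_1^{\rho(1)},x_2^{\rho(2)},\dots,x_k^{\rho(k)}\big).
\end{equation}
The covariance of this process is
\[
Q(R_1,\dots,R_k)=\frac1{(k!)^2}\sum_{\rho,\rho'\in S_k}\ \prod_{a=1}^k(R_a)_{\rho(a),\rho'(a)} .
\]
Composing $\rho$ and $\rho'$ on the right with a common permutation shows that $Q$ is symmetric. On the diagonal, $X(\sigma,\dots,\sigma)=G^s(x^1,\dots,x^k)$.

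Each term $G(\cdots)$ in \eqref{eq:X} is at most the maximum of $G$ over $T_{\rho(1)}\times\dots\times T_{\rho(k)}$. The law of $G$ is invariant under permutations of its slots, so this maximum has mean $\xi_a$. Hence $E\max_{\Omega^k}X\le\xi_a$, and Theorem~\ref{thm:diag} gives
\begin{equation}\label{eq:finite}
\sqrt k\,\xi_s\le\xi_a+\epsilon\sqrt{k\log\max_i|T_i|}+C(k,\epsilon).
\end{equation}
The general form of this bound is as follows.

\begin{theorem}\label{thm:sym}
For every $k\ge2$ and $\epsilon>0$ there is $C=C(k,\epsilon)$ such that, for every $n$ and all nonempty $T_1,\dots,T_k\subset B_n$,
\[
\xi_s\le\frac{\xi_a}{\sqrt k}+\epsilon\sqrt{\cN}+C,\qquad \cN=\min\{n,\ \log\max_i|T_i|\}.
\]
\end{theorem}

\begin{proof}
If the minimum is the second term, this is \eqref{eq:finite}. Otherwise replace each $T_i$ by a $\delta$-net contained in it, with at most $(3/\delta)^n$ points. This does not increase $\xi_a$. By multilinearity it decreases $\xi_s$ by at most $k\delta\,E\sup_{B_n^k}G\le C_k\delta\sqrt n$. Choose $\delta=\min\{1/2,\epsilon/(2C_k)\}$, and apply \eqref{eq:finite} with $\epsilon/(2\sqrt{\log(3/\delta)})$ in place of $\epsilon$.
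\end{proof}

\subsection{Matching the upper bound on homogeneous sets}

Let $T\subset B_n$ be finite and homogeneous. The process $G$ on $T^k$ has the symmetric kernel $R_1\cdots R_k$, with $m=1$. So the second part of Theorem~\ref{thm:diag} gives $\xi_a(T)=\sqrt k\,\xi_d(T)+o(\sqrt{\log|T|})$. Combining this with Theorem~\ref{thm:sym},
\[
\xi_d(T)\le\xi_s(T)\le\frac{\xi_a(T)}{\sqrt k}+o\big(\sqrt{\log|T|}\big)=\xi_d(T)+o\big(\sqrt{\log|T|}\big).
\]
This answers the question of the introduction for homogeneous sets.

\begin{theorem}\label{thm:banach}
For every $k\ge2$ and $\epsilon>0$ there is $C=C(k,\epsilon)$ such that, for every $n$ and every finite homogeneous $T\subset B_n$,
\[
0\le\xi_s(T)-\xi_d(T)\le\epsilon\sqrt{\log|T|}+C,\qquad
\big|\xi_a(T)-\sqrt k\,\xi_d(T)\big|\le\epsilon\sqrt{\log|T|}+C .
\]
Along any sequence of such sets with $|T|\to\infty$ and $\xi_d(T)\ge c\sqrt{\log|T|}$ for a fixed $c>0$,
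\[
\frac{\max_{x^1,\dots,x^k\in T}G^s(x^1,\dots,x^k)}{\max_{x\in T}G^s(x,\dots,x)}\longrightarrow1\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
The two bounds were derived above. The numerator minus the denominator is nonnegative and has mean $o(\xi_d)$. The denominator has mean $\xi_d\to\infty$ and variance at most one. The inequalities of Markov and Chebyshev give the limit.
\end{proof}

By Sudakov's minoration, the condition on $\xi_d$ holds for the cube. It also holds for the normalized indicator vectors of the $s$-subsets of $\{1,\dots,n\}$, for any $1\le s\le n/2$. Thus the largest average of an $s\times\dots\times s$ subtensor of $G^s$ is asymptotically attained by a principal subtensor.

On the cube the couplings need not be Gaussian. Let $e_k=\lim\xi_d(\cC_n)/\sqrt n>0$, a constant given by the Parisi formula at zero temperature \cite{AC}.

\begin{corollary}\label{cor:cube}
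Fix $k\ge2$. Let $p(x)=\sum_{|I|=k}c_I\prod_{i\in I}x_i$, where the $c_I$ are i.i.d.\ with a fixed law of mean zero, variance one and finite third absolute moment. Let $\check p$ be the symmetric $k$-linear form with $\check p(x,\dots,x)=p(x)$. Then
\[
n^{-(k+1)/2}\max_{x\in[-1,1]^n}|p(x)|\qquad\text{and}\qquad
n^{-(k+1)/2}\max_{x^1,\dots,x^k\in[-1,1]^n}|\check p(x^1,\dots,x^k)|
\]
both converge in probability to $e_k/\sqrt{k!}$.
\end{corollary}

\begin{proof}
The maxima of $p$ and $\check p$ are attained at vertices, and $\max p\le\max|p|\le\max|\check p|=\max\check p$. So it suffices to treat $\max p$ and $\max\check p$ over vertices.

For Gaussian coefficients, $\sqrt{k!}\,\check p$ has the law of $G^s$ with the entries that have a repeated index removed. At a tuple of vertices, the removed terms have total variance $O(n^{k-1})$. They therefore change the expected maxima by $O(n^{k/2})$. Theorem~\ref{thm:banach} now gives the convergence of the two normalized means.

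At a tuple of vertices, each $c_I$ enters $\check p$ with a coefficient in $[-1,1]$. Apply Lindeberg's replacement \cite{Cha} to $\beta^{-1}\log\sum e^{\beta\check p}$, and likewise for $p$. Changing the law of the coefficients then changes each expected maximum by $O(n/\beta+\beta^2n^k)$. For $\beta=n^{-(k-1)/3}$ this is $O(n^{(k+2)/3})=o(n^{(k+1)/2})$. Finally, both maxima have variance at most $\binom nk$, by the Efron--Stein inequality.
\end{proof}

\noindent\textbf{Remark.} Homogeneity cannot be dropped from Theorem~\ref{thm:banach}. Let $k=2$ and $T=T'\cup T''$. Here $T'$ is a $0.1$-net of the unit sphere of $\R^d$ with $e^{O(d)}$ points, and $T''$ consists of $\lceil e^d\rceil$ orthonormal vectors orthogonal to $\R^d$. Then $\log|T|=O(d)$. On $T'$ the diagonal form is bounded by the top eigenvalue of a GOE matrix, and on $T''$ its values are independent standard normals. Hence $\xi_d(T)\le(1+o(1))\sqrt{2d}$.

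For $x\in T'$ and $y\in T''$ we have $G^s(x,y)=\langle g_y,x\rangle/\sqrt2$, where the $g_y$ are independent standard normal vectors in $\R^d$. Since $(4.5-1-\log4.5)/2<1$, Cram\'er's theorem shows that $\max_y|g_y|^2\ge4.5d$ with probability tending to one. Every unit vector of $\R^d$ has inner product at least $0.995$ with a point of $T'$. So $\xi_s(T)\ge(1.49-o(1))\sqrt d$, and $\xi_s(T)>1.05\,\xi_d(T)$ for large $d$. By Theorem~\ref{thm:sym}, also $\xi_a(T)>1.05\sqrt2\,\xi_d(T)$ for large $d$. The lower bound of \cite{Sto} is therefore not sharp on general sets.

\subsection{Two layers with partially symmetric couplings}

Fix $\tau\in[-1,1]$. Let $H_1,H_2$ be $n\times n$ matrices such that the pairs $((H_1)_{ij},(H_2)_{ij})$ are independent, each being a pair of jointly Gaussian standard normals with correlation $\tau$. Put $H_\tau=(H_1+H_2^T)/\sqrt2$. This matrix has i.i.d.\ entries for $\tau=0$, is a GOE matrix for $\tau=1$, and is antisymmetric for $\tau=-1$.

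For configurations $\sigma_a=(x_a,y_a)$ consider the processes
\[
X=y_1^TH_1x_2+x_1^TH_2y_2,\qquad X'=y_1^TH_1y_2+x_1^TH_2x_2 .
\]
Their kernels are
\[
R_1^{yy}R_2^{xx}+R_1^{xx}R_2^{yy}+\tau(R_1^{yx}R_2^{xy}+R_1^{xy}R_2^{yx}),\qquad
R_1^{yy}R_2^{yy}+R_1^{xx}R_2^{xx}+\tau(R_1^{yx}R_2^{yx}+R_1^{xy}R_2^{xy}),
\]
and both are symmetric. On the diagonal, $X=\sqrt2\,y^TH_\tau x$ and $X'=y^TH_1y+x^TH_2x$. This leads to the following comparison.

\begin{corollary}\label{cor:tau}
Fix $\tau\in[-1,1]$.

(a) Uniformly in nonempty $S,T\subset B_n$,
\[
E\sup_{x\in S,\,y\in T}y^TH_\tau x\le E\sup_{x\in S,\,y\in T}y^TH_0x+o(\sqrt n).
\]

(b) Let $O_r=\{(x,y)\in\cC_n^2:\langle x,y\rangle=r\}$. Uniformly over the $r$ for which $O_r$ is nonempty,
\[
E\max_{O_r}y^TH_\tau x=\frac1{\sqrt2}\,E\max_{O_r}\big(y^TH_1y+x^TH_2x\big)+o(\sqrt n).
\]
In particular, $E\max_{x,y\in\cC_n}y^TH_\tau x=(2\xi_{SK}+o(1))\sqrt n$.
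\end{corollary}

\begin{proof}
(a) Pass to nets as in Theorem~\ref{thm:sym}. Apply Theorem~\ref{thm:diag} to $X$ with $\Omega=S\times T$, and maximize the two terms of $X$ separately.

(b) The set $O_r$ is homogeneous under signed permutations of the coordinates. It is also invariant under the exchange of $x$ and $y$. Exchanging $x_2$ and $y_2$ turns $X$ into $X'$, so the two processes have the same maximum on $O_r^2$. Apply the second part of Theorem~\ref{thm:diag} to each of them. For the last claim, maximize over the $n+1$ values of $r$. By Gaussian concentration, this commutes with the expectation up to $O(\sqrt{\log n})$.
\end{proof}

At each overlap of its two layers, the Little model thus has the same limiting ground state energy as two SK models with $\tau$-correlated disorder that are constrained to the same overlap. For $\tau=1$ the last claim is the value expected in \cite{BPR}.

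\section{Conclusion}\label{sec:conc}

We compared the ground state energies of the asymmetric, the symmetric and the diagonal Gaussian form of a fixed order $k$. On finite homogeneous sets they stand in the ratio $\sqrt k:1:1$, up to errors $o(\sqrt{\log|T|})$. On arbitrary subsets of the unit ball, the symmetric form stays below $1/\sqrt k$ times the asymmetric one, up to $o(\sqrt n)$. Both results come from Theorem~\ref{thm:diag}, whose first part assumes no structure of the configuration space.

The proof uses compactness and gives no rate. We do not know whether the error can be replaced by $o(\xi_a)$ whenever $\xi_a\to\infty$. Nor do we know whether Corollary~\ref{cor:tau}(a) is an equality for all $S$ and $T$. Our counterexample to the Banach identity has $k=2$, and it remains open whether homogeneity is needed for $k\ge3$. Finally, we have compared only the values of the maxima. Whether the maximizing layers on the cube must nearly coincide up to signs when $k\ge3$ is open, and so is the corresponding comparison for the minmax form of \cite{Sto}.

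\end{document}
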